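# Minimax Regret of Adversarial Linear Bandits with a Hidden Loss Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

In many online decision problems the losses are driven by a few latent factors. A learner who sees whole loss vectors can exploit this without being told the factors. A bandit learner sees one number per loss vector, and existing guarantees for adversarial losses scale with the ambient dimension $d$ whatever the rank. We study adversarial linear bandits whose $T$ loss vectors lie in an unknown subspace of dimension $r$. On the Euclidean ball we show that, for every $2\le r\le d$, the minimax regret is $\min\{T,\sqrt{dT},\sqrt{rT}+(dr)^{2/3}T^{1/3}\}$ up to logarithmic factors. A polynomial-time algorithm attains this rate without knowing $r$. For general symmetric convex action sets, we show that any fixed rank $r\ge2$ lowers the worst-case rate from $d\sqrt T$ to $\sqrt{dT}$, and no further. Both algorithms treat each round as a regression task with a single sample, and learn the subspace with a moment estimator adapted from meta-learning.

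## 1 Introduction

The adversarial linear bandit is a basic model of decision making under partial feedback. Its worst-case theory is well developed. The minimax regret is $\tilde\Theta(\sqrt{dT})$ on the Euclidean ball and can be as large as $\tilde\Theta(d\sqrt T)$ on other symmetric convex bodies (Bubeck et al., 2012; Shamir, 2015). These rates are pessimistic when the losses have few degrees of freedom. Hazan et al. (2016) asked whether an online learner can benefit from a low-dimensional loss subspace that it is never shown, and proved that it can under full information. Their algorithm tracks the span of the observed loss vectors. Under bandit feedback no loss vector is ever observed, and to our knowledge the question has remained open.

In this paper we answer it. An adversary fixes a matrix $B\in\mathbb R^{d\times r}$ with orthonormal columns and coefficients $\alpha_1,\dots,\alpha_T\in\mathbb R^r$, all hidden. In round $t$ the learner plays a point $x_t$ of a known set $K$, and suffers and observes

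$$\langle \ell_t,x_t\rangle,\qquad \ell_t=B\alpha_t. \tag{1}$$

Model (1) is a multi-task linear regression with a shared representation, in which every task supplies one sample. Tripuraneni, Jin and Jordan (2021) showed that the matrix $\sum_i y_i^2x_ix_i^\top$, formed from covariates $x_i$ and responses $y_i$, recovers such a representation even when no single task can be learned. Their guarantee uses diverse tasks and a fixed Gaussian design. An adversary need not supply diversity, but a bandit learner can choose its design. We exploit this by drawing each measurement from a distribution adapted to the current moment matrix.

**Theorem 1 (Informal).** *On the unit ball of $\mathbb R^d$, the minimax regret against losses of rank at most $r$, where $2\le r\le d$, is*

$$\tilde\Theta\Big(\min\big\{T,\ \sqrt{dT},\ \sqrt{rT}+(dr)^{2/3}T^{1/3}\big\}\Big).$$

*It is attained by a polynomial-time algorithm that does not know $r$.*

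The formal statement, which also covers the exceptional case $r=1$, is Theorem 6 in Appendix A. The rate has four regimes.

| Horizon | Minimax regret |
|---|---|
| $T\le d$ | $T$ |
| $d\le T\le dr^4$ | $\sqrt{dT}$ |
| $dr^4\le T\le d^4r$ | $(dr)^{2/3}T^{1/3}$ |
| $T\ge d^4r$ | $\sqrt{rT}$ |

Up to logarithms, low rank is therefore of no use before round $dr^4$, and after round $d^4r$ the learner does as well as one who was given $B$. Our contributions are the following.

- We give an online moment estimator that keeps track of an arbitrary rank-$r$ sequence from one measurement per vector. It makes $\tilde O(dr^2)$ updates and needs no diversity assumption (Section 3).
- We use it to obtain the upper bound of Theorem 1, and regret $\tilde O(r^{5/2}\sqrt{dT})$ on every symmetric convex body (Section 4).
- We prove the matching lower bound on the ball. We also show that on a cylinder, rank two forces regret $\tilde\Omega(\sqrt{dT})$ for all $T\ge d$ (Section 5).

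### 1.1 Related Work

The closest guarantee to Theorem 1 is the $O(\sqrt{dT\log T})$ bound of Bubeck et al. (2012), for which Mayo (2026) gives a high-probability counterpart. Shamir (2015) and Bubeck et al. (2018) prove lower bounds of order $d\sqrt T$ on other bodies, and we borrow their device of a noisy coordinate that is costly to avoid. None of these bounds depends on the rank. The rank-dependent bounds of Hazan et al. (2016) and Koren and Livni (2017) require full information.

Hidden subspaces also appear in several other bandit models. In multi-task bandits each parameter is played for many rounds (Yang et al., 2021; Hu et al., 2021). Khosravi and Huo (2026) study noisy bandits whose parameter moves within a subspace, and pay $\tilde O(T^{2/3})$ to acquire it. Lattimore (2021) obtains $\tilde O(d\sqrt T)$ for convex functions of one hidden direction.

Covariance estimation from compressed samples was analyzed by Azizyan et al. (2018) for random measurements, and by Saad-Falcon et al. (2025) for adaptive estimation of the top eigenvector. The moment identity behind our estimator goes back at least to Li (1992). Adapting a Gaussian search distribution online is familiar from evolution strategies (Hansen and Ostermeier, 2001; Choromanski et al., 2019). Blanchard et al. (2026), building on Chen et al. (2023), prove a query lower bound for adaptive subspace estimation in bandit PCA. Our lower bound must also charge each query for the regret it incurs, and it uses a different argument.

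## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B^d$ for its unit ball, and $\lambda_i(H)$ for the $i$th largest eigenvalue of $H$, with $\lambda_{d+1}=0$. The columns of $B_\perp$ form an orthonormal basis of the complement of the range of $B$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and tildes hide powers of $\log(dT)$. Throughout, $d,T\ge2$ and

$$\epsilon=(dT)^{-4},\qquad L=\log(4/\epsilon).$$

**Assumption 1 (Action set).** $K$ is an origin-symmetric convex body with $\mathbb B^d\subseteq K\subseteq\sqrt d\,\mathbb B^d$.

By John's theorem, the two inclusions can always be arranged by a linear change of coordinates.

**Assumption 2 (Losses).** The losses are fixed before the game, have the form (1), and satisfy $|\langle\ell_t,x\rangle|\le1$ on $K$. In particular, $\|\ell_t\|\le1$.

The regret is $\mathbb E\sum_t\langle\ell_t,x_t\rangle-\min_{x\in K}\sum_t\langle\ell_t,x\rangle$, and $R_T(K,r)$ denotes its minimax value. As usual in the adversarial model, the incurred loss is observed exactly. This matters here: with additive observation noise, even a constant loss vector forces regret of order $d\sqrt T$ on the ball for large $T$ (Rusmevichientong and Tsitsiklis, 2010).

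Our algorithms interleave two kinds of rounds. *Probes* learn the subspace (Section 3), and the remaining rounds use what has been learned (Section 4). Complete proofs are in the appendices.

## 3 Probe: Learning the Loss Subspace

We maintain a matrix $H$, with the aim of making $\ell_t^\top H^{-1}\ell_t$ small in most rounds while keeping $H$ itself small.

> **Algorithm 1 (Moment tracker with rank parameter $k$).** Set $\kappa=1/(100L^2dk)$ and $H=\epsilon I$. To probe the current loss $\ell$:
>
> 1. Draw $u\sim\mathcal N(0,H^{-1})$ and an independent threshold $b$ uniform on $(0,1)$. Play $u/\|u\|$ and rescale the observation to obtain $y=\langle\ell,u\rangle$.
> 2. If $y^2>b$, declare a *hit*, set $w=\kappa\min\{\log(y^2/b),L\}$, and update
> $$H\leftarrow(1-w)H+w\,(Huu^\top H+\epsilon I).$$

Let $H_t$ be the matrix at the start of round $t$. Let $h_t$ be the conditional probability that a probe in round $t$ would be a hit.

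**Theorem 2.** *Run Algorithm 1 for at most $T$ rounds, probing independently with probability $p$ in each. Under Assumptions 1 and 2:*

1. *$\min\{1,\ell_t^\top H_t^{-1}\ell_t\}\le2h_t$.*
2. *$\operatorname{tr}H_t$ is a submartingale with mean at most $2\kappa pT+1$.*
3. *$\operatorname{tr}(B_\perp^\top H_tB_\perp)$ is a submartingale with mean at most $2dT\epsilon$. Hence $\mathbb E\lambda_{r+1}(H_t)\le2dT\epsilon$.*
4. *If $k\ge r$, the expected number of hits is $p\,\mathbb E\sum_th_t\le N_k:=400L^3dk^2$.*

Two features of this result deserve comment.

- When $|y|\le1$, the positive part of $\log(y^2/b)$ has mean $y^2$ over the threshold. Apart from the cap and the $\epsilon I$ term, the update is then the centered estimator of Tripuraneni et al. (2021), in coordinates where $H=I$. The logarithm keeps the update informative when $|y|$ is large.
- The count $\tilde O(dr^2)$ equals their sample size for well-conditioned tasks, but it holds for any sequence. We do not claim to recover $B$, which is impossible without diversity. A direction is learned only as far as the losses use it.

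The proof follows the potential $\log\det(B^\top H^{-1}B)$. The mean update points along $\ell\ell^\top$ and lowers the potential by about $\kappa$ per hit. Fluctuations raise it by only $\tilde O(\kappa^2dr)$ per hit. Since the potential can fall by only $\tilde O(r)$ in expectation, there are $\tilde O(r/\kappa)$ hits.

## 4 Play: Using the Subspace to Reduce Regret

### 4.1 The Euclidean Ball

On the ball we use the strategy of Bubeck et al. (2012), with its isotropic exploration replaced by a design built from $H_t$.

> **Algorithm 2 (Ball player with step size $\eta$).** Start from $\theta=0$. In a round with design matrix $Q\succ0$, let $\pi=1/(1+\|\theta\|)$.
>
> 1. With probability $1-\pi$, play $\theta/\|\theta\|$ and set $\hat\ell=0$.
> 2. Otherwise draw $u\sim\mathcal N(0,Q^{-1})$, play $u/\|u\|$, and set $\hat\ell=\langle\ell,u\rangle Qu/\pi$.
> 3. Update $\theta\leftarrow\theta-\eta\hat\ell$.

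Define $\rho_k=\sqrt{kT}+(dk)^{2/3}T^{1/3}$ and $\rho_{\max}=\min\{T,\sqrt{dT}\}$.

> **Algorithm 3 (Unknown rank).** Run epochs with $k=1,2,4,\dots$, restarting Algorithms 1 and 2 in each.
>
> 1. If $\rho_k\ge\rho_{\max}$, run Algorithm 2 with $Q=I$ and $\eta=1/\sqrt{dT}$ until the game ends.
> 2. Otherwise set $p=\rho_k/T$ and $\eta=1/\rho_k$. In each round, probe with probability $p$, and otherwise run one round of Algorithm 2 with $Q=I+H_t$. End the epoch once it has at least $8N_k$ hits or $\operatorname{tr}H>8(2\kappa pT+1)$.

**Theorem 3.** *Let $K=\mathbb B^d$. Under Assumption 2, Algorithm 3 has regret $\lesssim L^3\min\{\rho_{\max},\rho_r\}$.*

- The algorithm needs only $d$ and $T$, and uses $O(d^3)$ arithmetic operations per round.
- The loss estimates are unbiased for every $Q$, so errors in the learned subspace affect only their variance.

To see where the rate comes from, ignore logarithms and take $k=r$. The stability cost of Algorithm 2 in one round is $\eta\operatorname{tr}(Q)\,\ell^\top Q^{-1}\ell$. By Theorem 2, the trace is about $d+pT/(dr)$ and the quadratic forms sum to about $dr^2/p$. The regret is therefore of order

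$$pT+\frac1\eta+\eta rT+\frac{\eta d^2r^2}{p},$$

and our choices of $p$ and $\eta$ balance these terms.

### 4.2 General Symmetric Bodies

On a general body we run the barrier method of Abernethy et al. (2008) in the top eigenspace of $H$. Appendix C.2 lists the facts about barriers that we use.

> **Algorithm 4 (Known rank $r$).** Set $\eta=\sqrt{N_rL/(rT)}$ and $p=\min\{1,4\sqrt r\,\eta\}$. In each round, probe with probability $p$ using Algorithm 1 with $k=r$.
>
> At the start and after every hit, begin a new *segment*. Let $U\in\mathbb R^{d\times r}$ hold the top $r$ eigenvectors of $H$, let $K_U=U^\top K$, and choose an even $O(r)$-self-concordant barrier $\Psi$ for $K_U$ with $\Psi(0)=0$. In each non-probe round:
>
> 1. Let $a_t$ minimize $G_t(a)=\Psi(a)+\eta\sum_s\langle\hat\vartheta_s,a\rangle$ over $(1-1/T)K_U$. The sum runs over earlier non-probe rounds of the segment.
> 2. Let $M_t=\nabla^2\Psi(a_t)$ and draw $\omega_t$ uniformly from the unit sphere of $\mathbb R^r$. Play the least-norm $x_t\in K$ with $U^\top x_t=a_t+M_t^{-1/2}\omega_t$.
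> 3. Set $\hat\vartheta_t=r\langle\ell_t,x_t\rangle M_t^{1/2}\omega_t$.

**Theorem 4.** *Under Assumptions 1 and 2, Algorithm 4 has regret $\lesssim L^2r^{5/2}\sqrt{dT}$.*

A loss outside the range of $U$ biases $\hat\vartheta_t$, and the effect grows with the local distance from $a_t$ to the comparator. The same loss is likely to cause a hit if it is probed. Ending a segment then contributes negative regret proportional to that distance, and the two effects cancel in expectation. Using negative regret to pay for bias is an idea of Bubeck et al. (2017) and Lee et al. (2020). Here the moment estimator supplies the restart times.

## 5 Lower Bounds for Low-Rank Losses

**Theorem 5.** *For $2\le r\le d$,*

$$R_T(\mathbb B^d,r)\gtrsim\frac{\min\{\rho_{\max},\rho_r\}}{\log T},\qquad R_T\big([-1,1]\times\mathbb B^{d-1},\,2\big)\gtrsim\frac{\min\{T,\sqrt{dT}\}}{\log T}.$$

- The hard losses are i.i.d. given a hidden parameter, so the rate on the ball is the same for stochastic and adversarial losses.
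- The second bound shows that Theorem 4 is tight in $d$ and $T$ for every fixed $r\ge2$. Whether the dimension eventually leaves the leading term thus depends on the action set.

In our construction, one known coordinate carries a large mean and unit noise. An accurate measurement must nearly avoid this coordinate, which costs constant regret. The other coordinates are active only with probability $q$. When active, they contain a mean of norm about $1/r$, masked by Gaussian noise in a hidden subspace. We show that about $dr^2$ accurate measurements of active rounds are needed to find this mean. On the ball, the learner then pays either $dr^2/q$ to find it or $T(q/r)^2$ for ignoring it. Balancing the two gives $(dr)^{2/3}T^{1/3}$.

The difficulty is that an adaptive learner can look for directions in which the masking noise nearly vanishes. We control this with the Fisher information of the posterior, in the spirit of the van Trees inequality (Gill and Levit, 1995). A Hardy-type inequality shows that the noise can be small only in directions where the posterior information is already large. As a result, each measurement increases the expected log-determinant of the information by $O(1/r^2)$.

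## 6 Conclusions

Pooling second moments across tasks allows a bandit learner to exploit a subspace although it never sees a vector in it. This gives the minimax regret on the ball for every dimension, rank and horizon, up to logarithms. For general symmetric bodies we determine the worst-case dependence on $d$ and $T$ at fixed rank. We leave open the optimal power of $r$ in that setting, as well as the exact logarithmic factors.

# Appendices

We repeatedly use two facts about a standard Gaussian vector $z\in\mathbb R^j$. First, $\mathbb E\|z\|\ge\mathbb E\|z\|_1/\sqrt j=\sqrt{2j/\pi}$. Second, $\mathbb E\|z\|^4\le3j^2$ and $\mathbb E\|z\|^6\le15j^3$.

## A Proofs for Section 1

**Theorem 6 (Formal statement of Theorem 1).** *Let $\rho=\min\{\rho_{\max},\rho_r\}$ if $2\le r\le d$, and let $\rho=\min\{T,d+\sqrt T\}$ if $r=1$. Then*

$$\rho/\log T\lesssim R_T(\mathbb B^d,r)\lesssim L^3\rho.$$

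*Proof.* For $r\ge2$, combine Theorems 3 and 5.

For the upper bound when $r=1$, run Algorithm 1 with $k=p=1$ until $\lambda_1(H_t)>T^{-2}$. Before that time, $\ell_t^\top H_t^{-1}\ell_t\ge T^2\|\ell_t\|^2$. Theorem 2(1) then gives $\|\ell_t\|\le2h_t+1/T$, so these rounds cost at most $4N_1+2$ in expectation.

If the stopping time is reached, let $v$ be the top eigenvector of $H_t$. Since $H_t\succeq T^{-2}vv^\top$, optional stopping in Theorem 2(3) bounds the expectation of $\|B_\perp^\top v\|^2$ on this event by $2dT^3\epsilon\le1/T$. From then on, play $\pm v$ using exponential weights. This is a full-information problem with two experts and has regret $O(\sqrt T)$. Restricting the comparator to $\pm v$ costs at most $T(1-|B^\top v|)\le T\|B_\perp^\top v\|^2$. Together with the trivial bound $2T$, this proves the upper bound.

For the lower bound, draw $m\sim\mathcal N(0,I_d)$. Set $\ell_t=m/\sqrt d$ for $t\le\min\{T,\lceil d/2\rceil\}$ and $\ell_t=0$ afterwards. Before each active round the learner has made at most $d/2$ linear measurements of $m$, so the posterior mean has expected squared norm at most $d/2$. Each such round costs at least $\sqrt{2/\pi}-\sqrt{1/2}>0.09$. Lemma 7 supplies the $\sqrt T$ term, and Lemma 4 converts both instances to bounded losses. ∎

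## B Proofs for Section 3

Let $\Phi(H)=\log\det(B^\top H^{-1}B)$. Since $w\le\kappa L\le1/2$, the update preserves $H\succeq\epsilon I$. The theorem follows from a one-step estimate, which we prove afterwards as Lemma 1.

*Proof of Theorem 2.* Part 1 is Lemma 1(a). By Lemma 1(b) and $B_\perp^\top\ell_t=0$, both traces are submartingales, and

$$\mathbb E\operatorname{tr}H_t\le2\kappa pT+(T+1)d\epsilon,\qquad \mathbb E\operatorname{tr}(B_\perp^\top H_tB_\perp)\le(T+1)d\epsilon.$$

Courant–Fischer gives $\lambda_{r+1}(H)\le\operatorname{tr}(B_\perp^\top HB_\perp)$. This proves parts 2 and 3.

For part 4, the initial potential is $r\log(1/\epsilon)\le rL$. Also $\Phi(H)\ge-r\log\operatorname{tr}H$ and $\mathbb E\operatorname{tr}H_t\le T$. By Jensen's inequality, the final potential has mean at least $-rL$. Summing Lemma 1(c) over the rounds yields $\frac\kappa2\,p\,\mathbb E\sum_th_t\le2rL$. The claim follows because $4kL/\kappa=N_k$. ∎

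**Lemma 1.** *Let $H\succeq\epsilon I$, and let $\ell$ lie in the range of $B$ with $\|\ell\|\le1$. Write $s^2=\ell^\top H^{-1}\ell$. Let $h$ be the hit probability of one probe and $H^+$ the resulting matrix. Then:*

- *(a) $\frac12\min\{1,s^2\}\le h\le\min\{1,s^2\}$.*
- *(b) $H\preceq\mathbb EH^+\preceq H+2\kappa\ell\ell^\top+\epsilon I$.*
- *(c) If $k\ge r$, then $\mathbb E\Phi(H^+)\le\Phi(H)-\kappa h/2$.*

*Proof.* The case $\ell=0$ is trivial. Otherwise set $z=H^{1/2}u\sim\mathcal N(0,I)$, $v=H^{-1/2}\ell/s$ and $\zeta=\langle v,z\rangle$. Then $\zeta$ is standard Gaussian and $y=s\zeta$. Put $w=0$ when there is no hit.

(a) Given $z$, the hit probability is $\min\{1,s^2\zeta^2\}$, and

$$\min\{1,s^2\}\min\{1,\zeta^2\}\le\min\{1,s^2\zeta^2\}\le\min\{1,s^2\}(1+\zeta^2). \tag{2}$$

The lower bound follows from $\mathbb E\min\{1,\zeta^2\}=1-\sqrt{2/(\pi e)}>1/2$. The upper bound is Jensen's inequality.

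(b) We have

$$H^+=H+wH^{1/2}(zz^\top-I)H^{1/2}+w\epsilon I.$$

The weight $w$ depends only on $(\zeta,b)$ and is Lipschitz in $\zeta$ for fixed $b$. Gaussian integration by parts gives

$$\mathbb E[w(zz^\top-I)]=\mathbb E[w(\zeta^2-1)]\,vv^\top=\mathbb E[\zeta\,\partial_\zeta w]\,vv^\top=\kappa\psi\,vv^\top, \tag{3}$$

where $\psi=2\,\mathbb P(b<y^2<e^Lb)$. Since $s^2\le1/\epsilon$,

$$\mathbb P(y^2\ge e^Lb)\le s^2\epsilon/4\le\min\{1,s^2\}/4\le h/2.$$

Hence $h\le\psi\le2h\le2s^2$. The claim follows from $\mathbb EH^+=H+\kappa\psi\,\ell\ell^\top/s^2+\mathbb E[w]\epsilon I$.

(c) Dropping the term $w\epsilon I$ can only increase $\Phi(H^+)$. Let $\Pi$ be the orthogonal projection onto the range of $H^{-1/2}B$, which has dimension $r$ and contains $v$. The Sherman–Morrison formula and the matrix determinant lemma give

$$\begin{aligned}\Phi(H^+)-\Phi(H)&\le-r\log(1-w)+\log\Big(1-\frac{w\|\Pi z\|^2}{1-w+w\|z\|^2}\Big)\\&\le-w(\|\Pi z\|^2-r)+w^2\big(r+\|\Pi z\|^2\|z\|^2\big).\end{aligned}$$

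The second line uses $-\log(1-w)\le w+w^2$, $\log(1-x)\le-x$, and $(1-w+w\|z\|^2)^{-1}\ge1-w\|z\|^2$.

By (3), the first term has mean $-\kappa\psi\le-\kappa h$. By (2) and (a), $\mathbb E[w^2\mid z]\le2\kappa^2L^2h(1+\zeta^2)$. Hölder's inequality gives

$$\mathbb E\big[(1+\zeta^2)(r+\|\Pi z\|^2\|z\|^2)\big]\le2r+3rd+15rd\le20rd.$$

The second term therefore has mean at most $40\kappa^2L^2rd\,h\le\kappa h/2$. ∎

## C Proofs for Section 4

Fix a best action $x^\star\in K$ for the whole sequence. Any single round contributes at most 2 to the regret.

### C.1 The Euclidean Ball

*Proof of Theorem 3.* Consider an epoch with $\rho_k<\rho_{\max}$, and condition on its starting time. The stopping rule ensures $\operatorname{tr}Q_t\le d+8(2\kappa pT+1)$ in every round of the epoch. It also allows at most $8N_k+1$ hits. Membership of round $t$ in the epoch is determined before that round, so

$$p\,\mathbb E\sum_{t\in\text{epoch}}h_t\le8N_k+1.$$

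Neither bound requires $k\ge r$. Moreover, $\ell_t^\top Q_t^{-1}\ell_t\le\min\{1,\ell_t^\top H_t^{-1}\ell_t\}\le2h_t$.

The tracker never uses the observations of Algorithm 2, and the losses are fixed in advance. Conditioning on the probe coins and the tracker's randomness therefore fixes the epochs and the matrices $Q_t$. Apply Lemma 2 below to the non-probe rounds and add the cost of the probes. The expected regret of the epoch is at most a constant times

$$pT+\frac L\eta+\frac{\eta(d+\kappa pT)N_k}{p}\lesssim L\rho_k+\frac{L^3d^2k^2T}{\rho_k^2}+\frac{LkT}{\rho_k}\lesssim L^3\rho_k.$$

An epoch with $\rho_k\ge\rho_{\max}$ is the last one. By Lemma 2 and the trivial bound, it costs $\lesssim L\rho_{\max}\le L\rho_k$.

Since $\sqrt2\rho_k\le\rho_{2k}\le2\rho_k$, the total over all epochs is $\lesssim L^3\rho_{\max}$.

For the other bound, let $k^\star$ be the least power of two with $k^\star\ge r$. By Theorem 2(2), Theorem 2(4), and the inequalities of Doob and Markov, an epoch with $k\ge k^\star$ triggers its stopping rule with conditional probability at most $1/8+1/8$. Thus epoch $2^jk^\star$ is reached with probability at most $4^{-j}$. The regret is at most a constant times

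$$L^3\Big(\sum_{k=1,2,4,\dots,k^\star}\rho_k+\sum_{j\ge1}4^{-j}2^j\rho_{k^\star}\Big)\lesssim L^3\rho_r.\qquad∎$$

**Lemma 2.** *Run Algorithm 2 for at most $T$ rounds on fixed losses $\|\ell_t\|\le1$ and fixed matrices $Q_t\succ0$. Its expected regret against any $x^\star\in\mathbb B^d$ is at most*

$$1+\frac{\log T}\eta+\frac{3\eta}2\sum_t\operatorname{tr}(Q_t)\,\ell_t^\top Q_t^{-1}\ell_t.$$

*Proof.* Conditionally on the past, $\mathbb Ex_t=\pi_t\theta_t$ and $\mathbb E\hat\ell_t=\ell_t$. The Gaussian fourth-moment formula gives

$$\pi_t\,\mathbb E\|\hat\ell_t\|^2=\operatorname{tr}(Q_t)\,\ell_t^\top Q_t^{-1}\ell_t+2\|\ell_t\|^2\le3\operatorname{tr}(Q_t)\,\ell_t^\top Q_t^{-1}\ell_t.$$

The function $\phi(s)=\sqrt s-\log(1+\sqrt s)$ has decreasing derivative $1/(2+2\sqrt s)$. By concavity,

$$\phi(\|\theta_{t+1}\|^2)\le\phi(\|\theta_t\|^2)-\eta\langle\pi_t\theta_t,\hat\ell_t\rangle+\frac{\eta^2}2\pi_t\|\hat\ell_t\|^2.$$

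Since $\log(1+s)\le s/T+\log T$ for $s\ge0$, the final iterate $\theta=-\eta\sum_t\hat\ell_t$ satisfies

$$\phi(\|\theta\|^2)\ge(1-1/T)\langle\theta,x^\star\rangle-\log T.$$

Sum over $t$ and take expectations. Replacing $(1-1/T)x^\star$ by $x^\star$ costs at most 1. ∎

### C.2 General Symmetric Bodies

Every convex body in $\mathbb R^r$ has a self-concordant barrier with parameter $O(r)$ (Nesterov and Nemirovskii, 1994). Adding its reflection and a constant gives an even barrier $\Psi$ for $K_U$, with $\Psi(0)=0$ and parameter $1\le\nu\lesssim r$. Write $\|\cdot\|_a$ for the norm defined by $\nabla^2\Psi(a)$, and $D_\Psi$ for the Bregman divergence. For interior points $a$, the following facts are standard (Nesterov, 2004, Chapter 4).

- (F1) If $\|a'-a\|_a\le1$, then $a'\in K_U$.
- (F2) $D_\Psi(a',a)\ge\|a'-a\|_a-\log(1+\|a'-a\|_a)\ge\frac12\|a'-a\|_a-1$ for interior $a'$.
- (F3) $\langle\nabla\Psi(a),a'-a\rangle\le\nu$ for $a'\in K_U$.

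By (F1), the actions of Algorithm 4 exist. Integrating (F3) along rays gives $0\le\Psi\le\nu\log T$ on $(1-1/T)K_U$.

Define $G_t$ and $a_t$ by the same formulas in probe rounds, before the probe is made. Within a segment, let $a^\star=(1-1/T)U^\top x^\star$ and $\Delta_t=\|a^\star-a_t\|_{a_t}$. Thus $\Delta_t$ is determined before round $t$.

*Proof of Theorem 4.* The claimed bound has the order of $\eta r^2T$, so it is trivial unless $\eta r\le1/4$. Assume this, so that $p=4\sqrt r\,\eta$.

Let $\beta_t=\min\{1,\sqrt d\,\|(I-UU^\top)\ell_t\|\}$. Set $\vartheta_t=U^\top\ell_t$ if $\beta_t<1$, and $\vartheta_t=0$ otherwise. In both cases,

$$|\langle\ell_t,x\rangle-\langle\vartheta_t,U^\top x\rangle|\le\beta_t\quad\text{for all }x\in K. \tag{4}$$

The matrix $H$ changes only at hits, so $U$ holds the top eigenvectors of $H_t$. Hence $\|(I-UU^\top)\ell_t\|^2\le\lambda_{r+1}(H_t)\,\ell_t^\top H_t^{-1}\ell_t$. Using $\sqrt{xy}\le x+y$ and Theorem 2(1),

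$$\beta_t\le2h_t+d\,\lambda_{r+1}(H_t). \tag{5}$$

Consider a non-probe round, and take expectations over $\omega_t$ only. If the observation were $\langle\vartheta_t,U^\top x_t\rangle$, the estimate $\hat\vartheta_t$ would have mean $\vartheta_t$. By (4), its actual bias satisfies

$$|\langle\mathbb E\hat\vartheta_t-\vartheta_t,a_t-a^\star\rangle|\le r\beta_t\,\mathbb E|\langle\omega_t,M_t^{1/2}(a_t-a^\star)\rangle|\le\sqrt r\,\beta_t\Delta_t.$$

Applying (4) also to $x_t$ and to $(1-1/T)x^\star$, we obtain

$$\mathbb E\langle\ell_t,x_t-x^\star\rangle\le\mathbb E\langle\hat\vartheta_t,a_t-a^\star\rangle+\beta_t(2+\sqrt r\,\Delta_t)+1/T.$$

Now sum over rounds and apply Lemma 3 below to each segment. There are at most $N_r+1$ segments in expectation, and round $t$ ends one with conditional probability $ph_t$. The regret is therefore at most

$$1+2pT+\eta r^2T+\frac{(N_r+1)(\nu\log T+1)}\eta+\mathbb E\sum_t\Big[\beta_t(2+\sqrt r\,\Delta_t)-\frac{ph_t\Delta_t}{2\eta}\Big].$$

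Since $p/(2\eta)=2\sqrt r$, the terms in $h_t\Delta_t$ cancel when we substitute (5). By Theorem 2 and the bound $\Delta_t\le8\nu T$ of Lemma 3, the last expectation is at most

$$\frac{4N_r}p+T\cdot2d^2T\epsilon\cdot(2+8\sqrt r\,\nu T)\le\frac{N_r}\eta+O(1).$$

The regret is thus $\lesssim\eta r^2T+N_rrL/\eta\lesssim L^2r^{5/2}\sqrt{dT}$. ∎

**Lemma 3.** *Suppose $\eta r\le1/2$. Then $\Delta_t\le8\nu T$ for all $t$. If a segment has $n$ non-probe rounds and ends at time $\tau$, either with a hit or with $\tau=T+1$, then*

$$\sum_t\langle\hat\vartheta_t,a_t-a^\star\rangle\le\eta r^2n+\frac{\nu\log T+1-\Delta_\tau/2}\eta,$$

*where the sum is over those $n$ rounds.*

*Proof.* By symmetry and convexity, $a_t+(a_t-a^\star)/(2T)\in K_U$. So (F3) gives $\langle\nabla\Psi(a_t),a_t-a^\star\rangle\le2\nu T$, and hence $D_\Psi(a^\star,a_t)\le\nu\log T+2\nu T$. The first claim follows from (F2).

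First-order optimality gives

$$G_t(a)\ge G_t(a_t)+D_\Psi(a,a_t)\quad\text{for }a\in(1-1/T)K_U. \tag{6}$$

The dual local norm of $\hat\vartheta_t$ is at most $r$. In a non-probe round, (6) and (F2) therefore imply

$$G_{t+1}(a_{t+1})-G_t(a_t)-\eta\langle\hat\vartheta_t,a_t\rangle\ge\inf_{s\ge0}\{s-\log(1+s)-\eta rs\}=\eta r+\log(1-\eta r)\ge-\eta^2r^2.$$

The minimum of $G$ is zero when the segment begins. Summing, and then using (6) at time $\tau$, gives

$$\eta\sum_t\langle\hat\vartheta_t,a_t\rangle-\eta^2r^2n\le G_\tau(a_\tau)\le G_\tau(a^\star)-D_\Psi(a^\star,a_\tau).$$

The second claim follows from $\Psi(a^\star)\le\nu\log T$ and (F2). ∎

## D Proofs for Section 5

Our instances draw a hidden parameter and then i.i.d. losses with some conditional mean $\mu$. Let $x^\star$ minimize $\langle\mu,x\rangle$ over $K$. The *Bayes regret* $\bar R=\mathbb E\sum_t\langle\mu,x_t-x^\star\rangle$ is at most the expected regret against the best action in hindsight. We first allow unbounded losses, and remove them in Lemma 4.

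Let $n=d-1$. Write actions as $x=(x_0,u)\in\mathbb R\times\mathbb R^n$, and let $e_0=(1,0)$. For $k\in\{1\}\cup\{4,5,\dots\}$ and $q\in(0,1]$, the instance $\mathcal I(k,q)$ has losses

$$\ell_t=(-1+\xi_t,\ J_tg_t),\qquad g_t=\begin{cases}\dfrac m{\sqrt n},&k=1,\\[2ex]\dfrac m{k\sqrt n}+\dfrac{Az_t}{\sqrt{kn}},&k\ge4.\end{cases}$$

The hidden parameters are $m\in\mathbb R^n$ and $A\in\mathbb R^{n\times k}$. All entries of $m$, $A$, $\xi_t\in\mathbb R$ and $z_t\in\mathbb R^k$ are independent standard Gaussians, and the $J_t$ are independent Bernoulli$(q)$ variables. The rank is at most 2 when $k=1$ and at most $k+2$ otherwise. The mean loss is $\mu=(-1,\bar g)$, where $\bar g=\gamma m/\sqrt n$ and $\gamma=q/k$.

*Proof of Theorem 5.* Let $k_0=\min\{r,\max\{1,(T/n)^{1/4}\}\}$. Take $k=1$ if $k_0<6$, and $k=\lfloor k_0\rfloor-2$ otherwise. Then $k_0/6\le k\le k_0$, and $\mathcal I(k,q)$ has rank at most $r$. Lemma 5 with $q=\frac1{10}\min\{1,(nk^4/T)^{1/3}\}$ gives

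$$\bar R\gtrsim\min\{T/k_0^2,\ (nk_0)^{2/3}T^{1/3}\}.$$

The right side equals $T$ when $T\le n$, equals $\sqrt{nT}$ when $n\le T\le nr^4$, and equals $(nr)^{2/3}T^{1/3}$ when $T\ge nr^4$. Lemma 7 adds the bound $\sqrt{rT}$ for $T\ge r$. The larger of the available bounds is $\gtrsim\min\{\rho_{\max},\rho_r\}$. Lemma 8 gives the bound for the cylinder.

In all these instances, $\|\ell_t\|$ has a sub-exponential tail with universal constants. For $k\ge4$ this holds because $\|Az_t\|/\sqrt{kn}$ is distributed as a product of two independent normalized chi variables. Lemma 4 completes the proof. ∎

**Lemma 4 (Truncation).** *Let $K\subseteq2\mathbb B^d$. Consider random losses of rank at most $r$, independent of the learner, with $\mathbb P(\|\ell_t\|>s)\le C_0e^{-s/C_0}$. Suppose every strategy has expected regret at least $R\ge c_0>0$. Then $R_T(K,r)\ge cR/\log T$, where $c>0$ depends only on $c_0$ and $C_0$.*

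*Proof.* Let $\Lambda=C\log T$. The losses $\ell'_t=\ell_t\mathbf 1\{\|\ell_t\|\le\Lambda\}/(2\Lambda)$ satisfy Assumption 2. Run any strategy, with the same random seed, on $(\ell'_t)$ and on $(\ell_t/(2\Lambda))$. The runs coincide outside the event $E$ that some loss is truncated. After multiplication by $2\Lambda$, their expected regrets differ by at most

$$8\,\mathbb E\Big[\mathbf 1_E\sum_t\|\ell_t\|\Big]=O\big(T\sqrt{\mathbb P(E)}\big).$$

This is at most $c_0/2$ when $C$ is large enough. ∎

**Lemma 5.** *If $q\le1/4$ and $Tq^3\le nk^4/800$, then every strategy on $\mathbb B^d$ has $\bar R\ge T\gamma^2/20$ on $\mathcal I(k,q)$.*

*Proof.* Reveal $J_t$ after each round, which can only help the learner. When $k\ge4$, also add independent $\mathcal N(0,\delta)$ noise to the observation in rounds with $J_t=1$ and $u_t\ne0$. We call this the *modified game*.

It suffices to prove the bound in the modified game for every $\delta>0$. To see this, consider $\delta=0$. By induction on $t$, the posterior of $(m,A)$ is absolutely continuous, so $A^\top u_t\ne0$ almost surely whenever $u_t\ne0$. The affected observations are thus conditionally Gaussian with positive variance. A round-by-round coupling and dominated convergence show that, for a fixed strategy, the joint law of parameters and transcript converges in total variation as $\delta\to0$. The sum defining $\bar R$ is bounded by the square-integrable variable $2T\|\mu\|$, so $\bar R$ converges too.

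The best action is $x^\star=(1,-\bar g)/\sqrt{1+\|\bar g\|^2}$. For $x\in\mathbb B^d$,

$$\langle\mu,x-x^\star\rangle=\|\mu\|(1-\langle x^\star,x\rangle)\ge\tfrac12\|x-x^\star\|^2. \tag{7}$$

Projection onto the ball is a contraction, so $\|x^\star-e_0\|\le\|\bar g\|$. Consequently,

$$V:=\mathbb E\sum_t\|x_t-e_0\|^2\le4\bar R+2T\gamma^2.$$

We may assume $\bar R\le T\gamma^2/2$. Then $qV\le4Tq^3/k^2\le nk^2/200$. Since $u_t$ is a function of the transcript and the seed, Lemma 6 gives $\mathbb E\|u_t+\bar g\|^2\ge\gamma^2/4$.

The last $n$ coordinates of $x^\star$ are within $\|\bar g\|^3/2$ of $-\bar g$. Using $\gamma\le1/4$,

$$\mathbb E\|x_t-x^\star\|^2\ge\tfrac12\mathbb E\|u_t+\bar g\|^2-\tfrac14\mathbb E\|\bar g\|^6\ge\frac{\gamma^2}8-\frac{15\gamma^6}4\ge\frac{\gamma^2}{10}.$$

Summing over $t$ and applying (7) proves the claim. ∎

The next lemma is the main step. Let $\mathcal F_t$ be generated by the learner's seed and everything it has seen through round $t$. Write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$.

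**Lemma 6.** *In the modified game, if $qV\le nk^2/200$, then $\mathbb E\operatorname{tr}\operatorname{Cov}(m\mid\mathcal F_T)\ge n/4$.*

*Proof.* Treating $x_0\le1/2$ and $x_0>1/2$ separately shows that

$$\min\{1,\|u\|^2/x_0^2\}\le4\|x-e_0\|^2, \tag{8}$$

where the ratio is read as $+\infty$ when $x_0=0$.

*The case $k=1$.* The posterior of $m$ is Gaussian, with covariance $\Sigma\preceq I$. A round with $J_t=0$ leaves it unchanged. A round with $J_t=1$ lowers its trace by $u^\top\Sigma^2u/(u^\top\Sigma u+nx_0^2)$, read as zero if the denominator vanishes. This is at most the left side of (8). The final expected trace is therefore at least $n-4qV\ge n/4$.

*The case $k\ge4$.* In a round with $J_t=1$ and $u_t\ne0$, the observation is Gaussian given $(m,A)$ and the past. Its mean is $-x_{t,0}+\langle m,u_t\rangle/(k\sqrt n)$ and its variance is

$$\sigma_t^2=x_{t,0}^2+\delta+\frac{\|A^\top u_t\|^2}{kn}.$$

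In other rounds its law does not depend on $(m,A)$. Because $\delta>0$, the posterior density is smooth and bounded by a multiple of the prior density, and its log-gradient grows polynomially. This justifies the integrations by parts below.

Let $S_t^m\in\mathbb R^n$ and $S_t^A\in\mathbb R^{n\times k}$ be the gradients of the log posterior density after round $t$, evaluated at $(m,A)$. Define the $n\times n$ matrix

$$F_t=I+\mathbb E_t\Big[S_t^m(S_t^m)^\top+\frac1kS_t^A(S_t^A)^\top\Big],\qquad F_0=3I.$$

*Step 1: the increment of $F_t$.* Suppose $u=u_t\ne0$, since otherwise nothing changes. If $J_t=1$, the two scores increase by

$$\frac{\zeta\,u}{k\sqrt n\,\sigma_t}\qquad\text{and}\qquad\frac{(\zeta^2-1)\,uu^\top A}{kn\sigma_t^2},$$

where $\zeta$ is the standardized observation. Both increments have mean zero given $(m,A)$ and $\mathcal F_{t-1}$, so the cross terms with the old scores vanish. Put $c_t=\mathbb E_{t-1}[1/(n\sigma_t^2)]$. Using $\|A^\top u\|^2\le kn\sigma_t^2$,

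$$\mathbb E_{t-1}F_t=F_{t-1}+q\,\mathbb E_{t-1}\Big[\frac1{k^2n\sigma_t^2}+\frac{2\|A^\top u\|^2}{k^3n^2\sigma_t^4}\Big]uu^\top\preceq F_{t-1}+\frac{3qc_t}{k^2}uu^\top. \tag{9}$$

*Step 2: a Hardy-type bound on $c_t$.* Let $v=F_{t-1}^{-1}u/(u^\top F_{t-1}^{-1}u)$, so that $\langle u,v\rangle=1$. The vector field $X(A)=vu^\top A/(kn\sigma_t^2)$ on $\mathbb R^{n\times k}$ has divergence

$$\frac k{kn\sigma_t^2}-\frac{2\|A^\top u\|^2}{(kn\sigma_t^2)^2}\ge\frac{k-2}{kn\sigma_t^2}\ge\frac1{2n\sigma_t^2}.$$

Integrate by parts against the posterior and apply Cauchy–Schwarz:

$$\frac{c_t}2\le-\mathbb E_{t-1}\langle X,S_{t-1}^A\rangle\le\Big(\mathbb E_{t-1}\|(S_{t-1}^A)^\top v\|^2\Big)^{1/2}\Big(\frac{c_t}k\Big)^{1/2}\le\big(c_t\,v^\top F_{t-1}v\big)^{1/2}.$$

Since $v^\top F_{t-1}v=1/(u^\top F_{t-1}^{-1}u)$, this says that $c_t\,u^\top F_{t-1}^{-1}u\le4$. The same quantity is at most $\|u\|^2/x_{t,0}^2$, because $F_{t-1}\succeq I$. By (8),

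$$c_t\,u^\top F_{t-1}^{-1}u\le16\|x_t-e_0\|^2. \tag{10}$$

*Step 3: summation.* Concavity of $\log\det$, together with (9) and (10), gives

$$\mathbb E\log\det F_T\le n\log3+48qV/k^2\le n(\log3+0.24).$$

Integration by parts gives $\mathbb E_T[(m-\mathbb E_Tm)(S_T^m)^\top]=-I$. The matrix Cauchy–Schwarz inequality then yields

$$\operatorname{Cov}(m\mid\mathcal F_T)\succeq\big(\mathbb E_T[S_T^m(S_T^m)^\top]\big)^{-1}\succeq F_T^{-1}.$$

By the AM–GM and Jensen inequalities,

$$\mathbb E\operatorname{tr}F_T^{-1}\ge n\exp\Big(-\frac1n\mathbb E\log\det F_T\Big)\ge\frac n3e^{-0.24}\ge\frac n4.\qquad∎$$

The bound for a known subspace is standard (see Shamir, 2015). We include a short proof.

**Lemma 7.** *For $1\le r\le\min\{d,T\}$, there is a rank-$r$ Gaussian instance on $\mathbb B^d$ on which every strategy has $\bar R\ge0.09\sqrt{rT}$.*

*Proof.* On the first $r$ coordinates, draw $\mu\sim\mathcal N(0,I_r/T)$ and then $\ell_t\sim\mathcal N(\mu,I_r/r)$. Set the other coordinates to zero. The posterior of $\mu$ is Gaussian, and each round adds at most $r$ to the trace of its precision matrix. That trace therefore stays at most $2rT$, so the posterior covariance has trace at least $r/(2T)$. Hence the posterior mean has expected squared norm at most $r/(2T)$. Each round costs at least

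$$\mathbb E\|\mu\|-\sqrt{r/(2T)}\ge\big(\sqrt{2/\pi}-\sqrt{1/2}\big)\sqrt{r/T}.\qquad∎$$

**Lemma 8.** *On $[-1,1]\times\mathbb B^n$, there is an instance of rank at most two on which every strategy has expected regret $\gtrsim\min\{T,\sqrt{nT}\}$.*

*Proof.* If $n<16$, independent random signs in the first coordinate give regret $\gtrsim\sqrt T$. Otherwise use $\mathcal I(1,q)$ with $q=\frac1{100}\min\{1,\sqrt{n/T}\}$. With $\bar u=\frac1T\sum_tu_t$,

$$\bar R=\mathbb E\sum_t(1-x_{t,0})+\frac{qT}{\sqrt n}\,\mathbb E\big[\|m\|+\langle m,\bar u\rangle\big], \tag{11}$$

and both terms are nonnegative. We may assume $\bar R\le qT$.

Call a round *costly* if $x_{t,0}\le1/2$. In costly rounds only, reveal $\xi_t$, $J_t$ and $J_t\langle m,u_t\rangle$. Let $M$ count the costly rounds with $J_t=1$. By (11), $\mathbb EM\le2q\bar R\le2q^2T$.

Let $P$ be the joint law of $m$, the seed and the transcript. Let $P_0$ be the corresponding law when $J_t$ is forced to zero in rounds that are not costly. In such a round, the $\chi^2$-divergence between the two conditional laws of the observation is

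$$q^2\Big(\exp\frac{\langle m,u_t\rangle^2}{nx_{t,0}^2}-1\Big)\le q^2e^{4\|m\|^2/n}.$$

The chain rule and $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(P\|P_0)\le Tq^2(1-8/n)^{-n/2}\le256\,Tq^2.$$

Let $Z$ be the squared norm of the projection of $m$ onto the span of $\bar u$ and the $M$ revealed directions. Under $P_0$, the learner accesses $m$ only through those $M$ linear measurements. Orthogonalizing them in order, with $\bar u$ last, writes $Z$ as a sum of at most $M+1$ squares of conditionally standard Gaussians. A standard Gaussian $\zeta$ has $\mathbb Ee^{\zeta^2/4}=\sqrt2\le e^{1/2}$, so successive conditioning gives

$$\mathbb E_{P_0}\exp\big(Z/4-(M+1)/2\big)\le1.$$

By the Donsker–Varadhan inequality,

$$\mathbb E_PZ\le4\,\mathrm{KL}(P\|P_0)+2(\mathbb E_PM+1)\le1028\,Tq^2+2\le n/4.$$

Since $\|\bar u\|\le1$, it follows that $\mathbb E|\langle m,\bar u\rangle|\le\sqrt n/2$. Then (11) gives $\bar R\ge(\sqrt{2/\pi}-1/2)\,qT\ge qT/4$. ∎
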